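# The optimal power of signature tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best performance available to novelty tests that threshold a linear functional of the signature truncated at level $N$. The reference measure is Wiener measure, or the law of any uniformly elliptic diffusion whose vector fields are bounded and analytic in a tube. We show that a short pulse of height $A$ is invisible to all such tests below level $A^{-1+o(1)}$, and is detected above it. Against a spike $\varepsilon\sqrt t$ started at a random time, we prove that the smallest type-II error at significance level of order $N^{-a}$ is $N^{-b+o(1)}$, where $\sqrt b=[\varepsilon/2-\sqrt{2+a}]^+$. The exponent does not depend on the diffusion, and an explicit statistic attains it. The lower bounds need no restriction on the coefficients of the test and hold for singular alternatives. They come from counting the zeros of the statistic along complex dilations of the path.

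**MSC:** 60L10, 60H10, 62M07

## 1 Introduction

Anyone who uses signatures to detect unusual trajectories has to choose a truncation level. Universal approximation says that some level will do. It does not say which anomalies a given level can see, or how often it will miss them.

Gasteratos, Jacquier, Lemercier, Lyons and Salvi (2025) formulate the problem as a test on one observed path,
$$H_0:Y\sim\mu\quad\text{against}\quad H_1:Y\sim\nu,$$
which rejects when $\langle w,S_N(Y)\rangle>r$. Here $S_N$ is the truncated signature. The two errors are
$$P_{\mathrm I}=\mu(\langle w,S_N\rangle>r),\qquad P_{\mathrm{II}}=\nu(\langle w,S_N\rangle\le r),$$
and the aim is to choose $(w,r)$ so that $P_{\mathrm{II}}$ is small while $P_{\mathrm I}\le\alpha$. We study the value of this problem,
$$\beta_N(\alpha):=\inf\{P_{\mathrm{II}}:\ (w,r)\text{ such that }P_{\mathrm I}\le\alpha\}.\tag{1.1}$$

Their synthetic benchmark is Brownian motion plus a spike $\varepsilon\sqrt{[t-\theta]^+}$ at a uniform time $\theta$. For $\varepsilon>\sqrt8$ the two hypotheses are singular, so an unrestricted test makes no errors. Their signature test shows no abrupt change at $\sqrt8$. Their lower bound on $P_{\mathrm{II}}$ says nothing in this regime, because it involves the relative entropy of $\nu$. It also depends on $\|w\|/r$, so it does not bound (1.1).

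### 1.1 Contributions

Our main result, Theorem 4.3, gives the exact exponent of (1.1) for the spike. For every diffusion satisfying Assumption 2.1, every $\alpha\in(0,1)$ and every $a\ge0$,
$$\beta_N(\alpha N^{-a})=N^{-\left([\varepsilon/2-\sqrt{2+a}]^+\right)^2+o(1)}.$$
At a fixed significance level and for $\varepsilon>\sqrt8$, the best test therefore misses with probability $N^{-(\varepsilon-\sqrt8)^2/4+o(1)}$.

The lower bound rests on a limit to the resolution of signature tests. Under Wiener measure, adding a path $h$ changes the decision of any level-$N$ test with probability at most
$$N\int\sqrt{\frac{2}{\pi t}}\;|dh_t|$$
(Theorem 3.1). The constant is optimal up to a factor 2. For diffusions we prove a bound for localised perturbations with $N^{1+\eta}$ in place of $N$ (Theorem 3.6).

In the other direction, a single moment of a scan statistic reaches this resolution (Proposition 2.2). The two bounds also identify the critical level for detecting a short pulse as the reciprocal of its height (Theorem 4.1).

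### 1.2 Related work

Davis and Monroe (1984) introduced the spike model. They proved absolute continuity for $\varepsilon<2$ and singularity for $\varepsilon>\sqrt8$. Hitchcock showed that $\sqrt8$ is the threshold (see Gasteratos et al., 2025, Section 4.1), and Yaskov (2024) studies equivalence in connection with Gaussian multiplicative chaos. The optimality of scan statistics among unrestricted tests is classical (Arias-Castro, Donoho and Huo, 2005). Our Lemma 4.2 uses the standard rooted-measure argument of multiplicative chaos, as in Berestycki (2017).

Horvath et al. (2026) obtain optimal $L^2$ rates for approximating smooth functionals of diffusions by truncated signatures. Such rates do not limit the power of a threshold test, since a poor approximation can still have the right sign. Bourdon, Jourdain and Andrès (2026) prove that suitable signature coordinates of an elliptic diffusion are linearly independent. Our Lemma 3.4 is a quantitative statement of this kind. It uses the basis of words of Dupire and Tissot-Daguette (2022).

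Diakonikolas, Kane, Liu and Pittas (2025) prove lower bounds against all polynomial threshold tests in non-Gaussian component analysis. There the obstruction is the degree. Here the optimal Brownian statistic has degree $O(\log N)$ in the noise, and the obstruction is resolution in time. The idea of counting sign changes along a rotation is due to Kane (2011), whose rotation produces a stationary process. We rotate the durations of two pieces of the path. The resulting process is not stationary, and we use subharmonicity instead.

## 2 Signature test statistics

Observed paths are defined on $[0,2]$, take values in $\mathbb R^d$ and start at $0$. We write $\hat x_t=(t,x_t)$ and use the letter $0$ for time. Signatures are taken in the Stratonovich sense.

A *statistic of level* $N\ge2$ is a real linear functional $F=\langle w,\cdot\rangle$ on $T^N(\mathbb R^{1+d})$, and $F(x)$ abbreviates $F(S_N(\hat x))$. The threshold is absorbed in the constant term, so the test rejects when $F>0$. One-class support vector machines on $S_N$ are of this form, conditionally on their training data. Thresholding the Euclidean or Mahalanobis distance to the expected signature gives a test of level $2N$.

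We use three elementary rules.

- **(S1)** Levels add under multiplication, by the shuffle identity.
- **(S2)** If $p$ is a polynomial of degree $n$, then $\int_s^2p(t-s)\,dx^i_t$ is a functional of level $n+1$ of $S(\hat x)_{s,2}$. Moreover $\int_0^2\langle w,S(\hat x)_{s,2}\rangle\,ds=\langle 0w,S(\hat x)_{0,2}\rangle$.
- **(S3)** If each coordinate of $\tilde x_t$ is a fixed functional of level $m$ of $S(\hat x)_{0,t}$, then a statistic of level $n$ of $\tilde x$ is a statistic of level $mn$ of $x$. This follows from (S1) by induction on word length.

### 2.1 Reference measures and alternatives

**Assumption 2.1.** The vector fields $V_0,\dots,V_d:\mathbb R^d\to\mathbb R^d$ extend to bounded holomorphic maps on a tube $\{y\in\mathbb C^d:|\operatorname{Im}y|<\varrho\}$. The matrix $\sigma=(V_1,\dots,V_d)$ has a bounded inverse on $\mathbb R^d$.

This assumption is in force throughout. Let $B$ be a standard Brownian motion. For an absolutely continuous path $h$, let $Y^h$ solve
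$$dY_t=V_0(Y_t)\,dt+\sigma(Y_t)\circ d(B+h)_t,\qquad Y_0=0.\tag{2.1}$$
The case $V_0=0$, $\sigma=\mathrm{Id}$ gives $Y^h=B+h$. Put $|h|_1=\int|\dot h|$ and $\|h\|_{\mathbb H}^2=\int|\dot h|^2$.

Given a *profile* $h:[0,1]\to\mathbb R^d$, set $h_\theta(t)=h([t-\theta]^+\wedge1)$. We test
$$H_0:Y\sim\operatorname{Law}(Y^0)\quad\text{against}\quad H_1:Y\sim\operatorname{Law}(Y^{h_\theta}),$$
where $\theta$ is uniform on $[0,1]$ and independent of $B$. We write $\beta_N(\alpha;h)$ for (1.1) in this problem.

Let $\Phi$ be the standard normal distribution function. Combining the Cameron–Martin formula with the Neyman–Pearson lemma, or with Hölder's inequality, gives for Borel sets $\mathcal A$ and $\eta\in(0,1)$
$$\mathbb P(B+g\in\mathcal A)\ge\Phi\big(\Phi^{-1}(\mathbb P(B\in\mathcal A))-\|g\|_{\mathbb H}\big),\tag{2.2}$$
$$\mathbb P(B+g\in\mathcal A)\le C_\eta\,\mathbb P(B\in\mathcal A)^{1-\eta}\qquad\text{if }\|g\|_{\mathbb H}\le1.\tag{2.3}$$
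We also use the inequality of Carbery and Wright (2001). If $G\ne0$ lies in the sum of the Wiener chaoses of order at most $n$, then
$$\mathbb P\big(|G|\le t\|G\|_{L^2}\big)\le Cn\,t^{1/n}.\tag{2.4}$$

Constants $c,C$ may change from line to line. They never depend on $N$ or on $F$.

### 2.2 Moments of a scan

A polynomial of degree $n$ resolves the scale $n^{-2}$ at an endpoint of an interval. By (S2), the signature can place that endpoint at every time simultaneously. This leads to the following test.

**Proposition 2.2.** Fix $\eta\in(0,1)$, $v\ge1$ and constants $(C_j)_{j\ge0}$. Let $\delta>0$ be small enough in terms of these and of the vector fields. Let $\kappa:[0,2]\to\mathbb R^d$ satisfy
$$\|\kappa\|_{L^2}\le1,\qquad \Big|\frac{d^j}{dx^j}\kappa(x^2)\Big|\le C_j\delta^{-(j+1)/2}\quad(|x|\le\sqrt2,\ j\ge0).$$
Let $|h|_1\le v$ and $\alpha,\rho\in[\delta^v,1]$, and set
$$m=\inf_{0\le s\le\rho}\int_s^1\kappa(t-s)\cdot\dot h(t)\,dt.$$
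Then for all $N\ge\delta^{-1/2-\eta}$,
$$\beta_N(\alpha;h)\le\exp\Big\{-\tfrac12\Big(\Big[m-\sqrt{2\log\tfrac1{\alpha\rho}}-6\Big]^+\Big)^2\Big\}+e^{-c\log^2\delta}.$$

*Proof.* **The kernel.** Apply Jackson's theorem, with a large number of derivatives, to the even function $\kappa(x^2)$. Keep the even part of the approximant and normalise it. This gives a polynomial $p$ with
$$\deg p\le\delta^{-1/2-\eta/3},\qquad\|p\|_{L^2[0,2]}\le1,\qquad\|p-\kappa\|_\infty\le\delta.$$
By Markov's inequality for polynomials, $\|p\|_\infty+\|p'\|_\infty\le C\delta^{-3}$.

**The driver.** Let $X$ be $B$ under $H_0$ and $B+h_\theta$ under $H_1$. Then $X=\int\omega(Y)\circ d\hat Y$, where $\omega=(-\sigma^{-1}V_0,\sigma^{-1})$ has bounded derivatives of all orders. By Jackson's theorem in several variables, there is a polynomial $\tilde\omega$ of degree at most $\delta^{-\eta/3}$ with $\|\tilde\omega-\omega\|_{C^1}\le\delta^5$ on the cube $[\log\delta,-\log\delta]^d$. Put $\tilde X=\int\tilde\omega(Y)\circ d\hat Y$.

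Under either hypothesis, $Y$ leaves this cube with probability at most $e^{-c\log^2\delta}$. Until it does, $\tilde X-X$ is a martingale with bracket $O(\delta^{10})$ plus a process of variation $O(\delta^5)$. So $\|\tilde X-X\|_\infty\le\delta^4$ outside an event of probability $e^{-c\log^2\delta}$. Outside that event, integration by parts shows that
$$\xi(s)=\int_s^2p(t-s)\cdot dX_t\quad\text{and}\quad\tilde\xi(s)=\int_s^2p(t-s)\cdot d\tilde X_t$$
differ by at most $1/2$ for all $s$.

**The test.** Let $k$ be the smallest even integer with $k\ge2\log(8/(\alpha\rho))$. Let $\|\cdot\|_k$ be the norm of $L^k([0,2],ds/2)$, and put $r=(\rho/2)^{1/k}\sqrt k$. We reject when
$$F(Y):=\frac12\int_0^2\tilde\xi(s)^k\,ds-\Big(r+\frac12\Big)^k>0.$$
By (S1)–(S3), $F$ has level at most $(k(\deg p+1)+1)(\deg\tilde\omega+1)\le\delta^{-1/2-\eta}$.

Under $H_0$, each $\xi(s)$ is centred Gaussian with variance at most 1. Hence $\mathbb E\|\xi\|_k^k\le(k-1)!!\le\sqrt2\,(k/e)^{k/2}$, and
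$$\mathbb P(\|\xi\|_k>r)\le2\sqrt2\,e^{-k/2}/\rho\le\alpha/2.$$
Thus $P_{\mathrm I}\le\alpha/2+e^{-c\log^2\delta}\le\alpha$.

Under $H_1$, given $\theta$, the average $\bar\xi$ of $\xi$ over $[\theta,\theta+\rho]$ is Gaussian with mean at least $m-1$ and variance at most 1. We have $\|\xi\|_k\ge(\rho/2)^{1/k}|\bar\xi|$ and $(\rho/2)^{1/k}\ge e^{-1/2}$. So, outside the exceptional event, the test rejects whenever $\bar\xi>\sqrt k+2$. Since $\sqrt k\le\sqrt{2\log(1/(\alpha\rho))}+3$, the Gaussian tail bound finishes the proof. ∎

## 3 The resolution of signature tests

For $c\in\mathbb C$, let $D_c$ multiply the time coordinate of a path by $c^2$ and its space coordinates by $c$. We use the same symbol for the induced automorphism of the tensor algebra, and $*$ for concatenation.

Let $W,Z$ be Brownian motions on $[0,1]$, independent of each other and of $B$. For real $c,c'$, the path $D_c\hat W*D_{c'}\hat Z$ is, up to parametrisation, a time-augmented Brownian motion of duration $c^2+c'^2$. We can therefore shrink the second piece to nothing without changing the law of the whole.

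### 3.1 An explicit bound for Wiener measure via Jensen's formula

**Theorem 3.1.** For every statistic $F$ of level $N$ and every absolutely continuous $h$,
$$\mathbb P\big(\mathbf 1_{\{F(B+h)>0\}}\ne\mathbf 1_{\{F(B)>0\}}\big)\le N\int_0^2\sqrt{\frac2{\pi t}}\;|dh_t|.$$

*Proof.* Write $x_t=S_N(\hat B)_{0,t}$ and $x'_t=S_N(\widehat{B+h})_{t,2}$. Put
$$F_t=F(x_t\otimes x'_t),\qquad\nabla_t^i=F(x_t\otimes e_i\otimes x'_t)\quad(1\le i\le d).$$
Then $F_0=F(B+h)$, $F_2=F(B)$ and $dF_t=-\nabla_t\cdot dh_t$. Fix $t>0$ and define
$$f(z)=F\big(D_{\sqrt t\cos z}S_N(\hat W)\otimes D_{\sqrt t\sin z}S_N(\hat Z)\otimes x'_t\big).$$
This is a trigonometric polynomial of degree at most $2N$. For each real $z$, $f(z)$ has the law of $F_t$. The pair $(f(0),f'(0))$ has the law of $(F_t,\sqrt t\,Z_1\cdot\nabla_t)$.

By (2.4), $\log|F_t-c|$ is integrable for all real $c$ with at most one exception. In each half-plane, $\log|f(z)-c|-2N|\operatorname{Im}z|$ is at most the Poisson integral of its boundary values. Taking expectations gives
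$$\mathbb E\log|f(z)-c|\le\mathbb E\log|f(0)-c|+2N|\operatorname{Im}z|.$$
Jensen's formula on the circle of radius $r$ then yields
$$\mathbb E\sum_{z:\,f(z)=c}\log^+\frac r{|z|}\le\frac{4Nr}\pi.$$
Keep only the real solutions, and integrate in $c$ against a continuous probability density $q$. A change of variables gives
$$\mathbb E\int_{-r}^r\log\frac r{|x|}\;q(f(x))\,|f'(x)|\,dx\le\frac{4Nr}\pi.$$
The weight $\log(r/|x|)$ has integral $2r$. Letting $r\to0$, Fatou's lemma gives $\mathbb E[q(f(0))|f'(0)|]\le2N/\pi$. Averaging over $Z_1$,
$$\mathbb E\big[q(F_t)|\nabla_t|\big]\le N\sqrt{2/(\pi t)}.$$
If $Q$ is the distribution function of $q$, it follows that $\mathbb E|Q(F_0)-Q(F_2)|$ obeys the stated bound. Finally, take $q$ supported in $(0,s)$ and let $s\to0$. ∎

For any random anomaly $h$ independent of $B$, we obtain
$$P_{\mathrm I}+P_{\mathrm{II}}\ge1-N\,\mathbb E\int_0^2\sqrt{2/(\pi t)}\,|dh_t|,$$
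whether or not the two laws are singular. The constant in Theorem 3.1 cannot be improved by more than a factor 2. To see this, take $d=1$, let $F$ be a polynomial in $B_2$ with $N$ simple roots near $0$, and let $h$ be a small increment near time 2.

### 3.2 Small-ball estimates for diffusions via complex dilations

For diffusions, the dependence on the dilation parameter is no longer polynomial. A small-ball estimate will take the place of the degree.

Fix $\tau\in(0,1/2]$ and $v\ge1$. Constants may depend on these and on the vector fields. Let $u\in[\tau,2]$, and let $h$ be constant on $[u-\tau,u]$ with $|h|_1\le v$. With $X=B+h$, define for $|z|\le\sqrt\tau/2$ the driver
$$\hat X(z)=\hat X|_{[0,u-\tau]}\;*\;D_{\sqrt{\tau-z^2}}\hat W\;*\;D_z\hat Z\;*\;\hat X|_{[u,2]}.\tag{3.1}$$
Let $\hat y(z)$ be the time-augmented solution of (2.1) with this driver, and set $f(z)=F(S_N(\hat y(z)))$. For every real $z$,
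$$f(z)\ \text{ has the law of }\ F(Y^h).\tag{3.2}$$

Let $\mathcal G_T$ be the set of group-like $x\in T^N(\mathbb C^{1+d})$ with time coordinate $x^0=T$. Group-like means that $x^\emptyset=1$ and that the shuffle identity holds. Put $\|x\|=\max_{1\le|I|\le N}|x^I|^{1/|I|}$. For group-like elements,
$$\|x^{-1}\|=\|x\|,\qquad\|x\otimes x'\|\le\|x\|+\|x'\|,\qquad\|D_cx\|\le|c|^2\|x\|\ \ (|c|\ge1).$$
For $T\in\{1,2\}$ define
$$\|F\|_{(T)}=\sup\{|F(\gamma)|:\ \gamma:[0,T]\to\mathbb R^d,\ |\dot\gamma|\le1\}.$$
The next two lemmas are proved in the appendices.

**Lemma 3.2.** There is a random variable $\Lambda>2/\sqrt\tau$, with each moment bounded uniformly in $u,h,N$, such that the following holds for $|z|\le1/\Lambda$. The solution $\hat y(z)$ exists and its space coordinates satisfy $|\operatorname{Im}y|\le\varrho/4$. The signature of each of its initial segments is holomorphic in $z$ and has norm at most $\Lambda$. Its full signature lies in $\mathcal G_2$.

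**Lemma 3.3.** Let $F$ have level $N$.

(a) For $T\in\{1,2\}$ and $x\in\mathcal G_T$, we have $|F(x)|\le N^{CN}(1+\|x\|)^N\|F\|_{(T)}$.

(b) We have $\|F\|_{(1)}\le N^{CN}\|F(Z)\|_{L^2}$.

**Lemma 3.4.** Let $F$ have level $N$ with $\|F\|_{(2)}=1$. Let $h$ be constant on $[2-\tau,2]$ with $|h|_1\le v$. Then for all $M\ge N$,
$$\mathbb P\big(|F(Y^h)|<e^{-CN\log^2M}\big)\le C/M.$$

*Proof.* We may assume that $M$ is large. Take $u=2$ in (3.1), so that $D_z\hat Z$ is the last piece. Let $y_*(z)$ and $x_*(z)$ be the position and the signature of the solution at the start of that piece.

Let $\Omega_1$ be the event that, up to the start of the last piece, the conclusions of Lemma 3.2 hold with $M$ in place of $\Lambda$. It depends only on $(B,W)$ and has probability at least $1-C/M$. In Steps 1 and 2 we fix $(B,W)\in\Omega_1$.

Let $C_0=\|\sigma^{-1}\|_\infty(1+\|V_0\|_\infty)$. For a deterministic path $\gamma$ on $[0,1]$ with $|\dot\gamma|\le C_0$, let $f_\gamma(z)$ be $f(z)$ with $Z$ replaced by $\gamma$. For $|z|\le1/M$ the last piece of the solution has length $O(1/M)$, so it stays in the tube. Hence $f_\gamma$ is holomorphic on that disc. By Lemma 3.3(a), $|f_\gamma|\le M^{C_1N}$ there, for a constant $C_1$.

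*Step 1: some $f_\gamma$ is not too small.* Let $z_0=M^{-2}$. Given $\zeta$ on $[0,1]$ with $|\dot\zeta|\le1$, the control
$$\dot\gamma_t=\sigma(y_t)^{-1}\big(\dot\zeta_t-z_0V_0(y_t)\big),\qquad y_t=y_*(z_0)+z_0\zeta_t,$$
satisfies $|\dot\gamma|\le C_0$ and makes the last piece of the solution equal to $D_{z_0}\hat\zeta$. Therefore
$$\sup_\gamma|f_\gamma(z_0)|\ge\|\tilde F\|_{(1)},\qquad\text{where }\tilde F(x)=F\big(x_*(z_0)\otimes D_{z_0}x\big).$$
If $x\in\mathcal G_2$ and $\|x\|\le2$, then $x'=D_{1/z_0}(x_*(z_0)^{-1}\otimes x)$ lies in $\mathcal G_1$, has norm at most $M^6$, and satisfies $\tilde F(x')=F(x)$. So Lemma 3.3(a) gives $1=\|F\|_{(2)}\le M^{CN}\|\tilde F\|_{(1)}$. After enlarging $C_1$, there is a $\gamma$ with $|f_\gamma(z_0)|\ge M^{-C_1N}$.

*Step 2: some Taylor coefficient of $f$ is not too small.* Apply the Euler expansion for rough differential equations (Friz and Victoir, 2010, Chapter 10) to the last piece. For each $n$, as $z\to0$ along the real axis,
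$$f(z)=\sum_{|I|\le n}z^{|I|+|I|_0}\,c_I(z)\,S^I(\hat Z)+O(|z|^{n+1}).$$
Here $|I|_0$ counts the zeros in $I$. The coefficient $c_I(z)$ is the iterated derivative of $F$ along the vector fields of the joint equation for position and signature, evaluated at $(y_*(z),x_*(z))$. It is holomorphic in $z$ and does not depend on $Z$. The same expansion holds for $f_\gamma$.

Consequently there are statistics $F_j$ of level at most $j$, depending only on $(B,W)$, such that the $j$-th Taylor coefficients of $f$ and $f_\gamma$ are $F_j(Z)$ and $F_j(\gamma)$.

Cauchy's estimate gives $|F_j(\gamma)|z_0^j\le M^{C_1N-j}$. So the terms with $j>J:=\lceil2C_1N\rceil+2$ contribute at most $\frac12M^{-C_1N}$ to $f_\gamma(z_0)$. By Step 1, $|F_j(\gamma)|\ge M^{-CN}$ for some $j\le J$. Both parts of Lemma 3.3, applied at level $J$, give $\|F_j(Z)\|_{L^2}\ge M^{-CN}$. By (2.4), after enlarging $C$, we have $|F_j(Z)|\ge M^{-CN}$ with conditional probability at least $1-1/M$.

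*Step 3: return to the real axis.* By Step 2, Lemmas 3.2 and 3.3, and Cauchy's estimate, the following holds with probability at least $1-C/M$. The function $f$ is holomorphic and bounded by $M^{CN}$ on $|z|\le1/M$, and $|f(z_1)|\ge M^{-CN}$ at some point with $|z_1|=1/(20M)$.

We use Cartan's estimate (Levin, 1996, Lecture 11). If $f$ is holomorphic on $|z-z_1|\le2eR$, $f(z_1)\neq0$ and $s\in(0,1)$, then
$$\log\Big|\frac{f(z)}{f(z_1)}\Big|\ge-\log\frac{15e^3}s\cdot\log\max_{|z'-z_1|\le2eR}\Big|\frac{f(z')}{f(z_1)}\Big|$$
on $|z-z_1|\le R$, outside discs whose radii sum to at most $sR$.

Take $R=1/(10M)$ and $s=1/M$. Then $|f|\ge e^{-CN\log^2M}$ on all but a fraction $2/M$ of the interval $[-R/2,R/2]$. Averaging over this interval and using (3.2) proves the lemma. ∎

### 3.3 Resolution bounds via subharmonicity

The next lemma says that an analytic process with constant marginal law cannot concentrate its zeros near a given real point.

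**Lemma 3.5.** Let $(f(x))_{|x|\le R}$ be real random variables with a common law, and let $K\ge1$. Suppose that, on an event $\Omega_0$ of probability at least $1-p$, the function $f$ extends holomorphically to $|z|\le R$ with $|f|\le1$ and $|f(0)|\ge e^{-K}$. Then for $0<r\le R/2$,
$$\mathbb P(f\text{ has a zero in }[-r,r])\le CK(r/R+p).$$

*Proof.* Put $\chi(\zeta)=\min\{0,\max\{-K,\log|\zeta|\}\}$ and $U(z)=\mathbb E[\mathbf 1_{\Omega_0}\chi(f(z))]$. Then $U$ is continuous and subharmonic, with values in $[-K,0]$. For real $x$,
$$U(x)\le\mathbb E\chi(f(x))+Kp=\mathbb E\chi(f(0))+Kp\le U(0)+Kp.$$
In either half-disc, the harmonic measure of the arc seen from $z$ is $\frac2\pi\big|\arg\frac{R+z}{R-z}\big|\le2|z|/R$. Hence
$$U(z)-U(0)\le Kp+2K|z|/R.$$
On $\Omega_0$ we have $\log|f|\le\chi(f)$, with equality at $0$. Let $n$ be the number of zeros in $|z|\le r$. Jensen's formula on the circle of radius $2r$ gives
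$$\mathbb E[\mathbf 1_{\Omega_0}n]\log2\le\max_{|z|=2r}U(z)-U(0)\le Kp+4Kr/R.$$
Adding $\mathbb P(\Omega_0^c)\le p$ completes the proof. ∎

**Theorem 3.6 (Resolution).** Fix $\eta\in(0,1/2)$, and let $[s,s+\delta]\subset[\tau,2-\tau]$. Suppose that $\dot g$ is supported in $[s,s+\delta]$, that $\dot h$ is supported in $[s+\delta,2-\tau]$, and that $|g|_1+|h|_1\le v$. Then for every statistic $F$ of level $N$,
$$\mathbb P\big(\mathbf 1_{\{F(Y^{h+g})>0\}}\ne\mathbf 1_{\{F(Y^h)>0\}}\big)\le C\,N^{1+\eta}\,(1+\|g\|_{\mathbb H})^{1+\eta}\,\delta^{1/2-\eta},$$
where $C$ depends only on $\eta,\tau,v$ and the vector fields.

*Proof.* It suffices to prove the bound for small $\eta$, with a fixed multiple of $\eta$ in the exponents. If $\|F\|_{(2)}=0$, then $F$ vanishes on $\mathcal G_2$ by Lemma 3.3(a). So assume $\|F\|_{(2)}=1$. We may also assume $\delta\le1$.

Suppose first that $\|g\|_{\mathbb H}\le1$. Use (3.1) with $u=s+\delta$, and put $M=N/\delta$ and $R=\frac12\sqrt\tau M^{-\eta}$. If $\sqrt\delta>R/2$, the bound is trivial. Otherwise, consider
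$$\Omega_0=\{\Lambda<1/R\}\cap\{|f(0)|\ge e^{-CN\log^2M}\}.$$
By Lemmas 3.2 and 3.4 and by (3.2), this event has probability at least $1-C/M$. On it, $|f|\le M^{CN}$ for $|z|\le R$. Lemma 3.5, applied to $M^{-CN}f$, bounds the probability of
$$E=\big\{\mathbf 1_{\{f(\sqrt\delta)>0\}}\ne\mathbf 1_{\{f(0)>0\}}\big\}$$
by
$$CN\log^2M\,\big(\sqrt\delta M^\eta+M^{-1}\big)\le CN^{1+2\eta}\delta^{1/2-2\eta}.$$

At $z=\sqrt\delta$, the piece $D_z\hat Z$ occupies exactly $[s,s+\delta]$. Replace $Z$ by $Z+\tilde g$, where $\tilde g(t)=\delta^{-1/2}g(s+\delta t)$, and call the new function $\tilde f$ and the new event $\tilde E$. The pair $(f(\sqrt\delta),\tilde f(\sqrt\delta))$ has the law of $(F(Y^h),F(Y^{h+g}))$.

Also $\tilde f(0)=f(0)$, because that piece is absent at $z=0$. So the two decisions agree outside $E\cup\tilde E$. Since $\|\tilde g\|_{\mathbb H}=\|g\|_{\mathbb H}\le1$, inequality (2.3) gives
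$$\mathbb P(E\cup\tilde E)\le C\,\mathbb P(E)^{1-\eta}\le CN^{1+2\eta}\delta^{1/2-3\eta}.$$

In general, cut $[s,s+\delta]$ into $n\le(1+\|g\|_{\mathbb H})^2$ intervals, of lengths $\delta_i$, on each of which $\int|\dot g|^2\le1$. Add the corresponding parts of $g$ to $h$ one at a time, from right to left. The case just proved applies at each step. Concavity gives $\sum_i\delta_i^{1/2-3\eta}\le n^{1/2+3\eta}\delta^{1/2-3\eta}$, and the theorem follows. ∎

## 4 Anomalous diffusions

### 4.1 Short pulses

Let $\psi:[0,1]\to\mathbb R^d$ satisfy $\psi(0)=0$ and $\|\psi\|_{\mathbb H}=1$. Consider the pulse $h(t)=A\,\psi((t/\delta)\wedge1)$, of height $A$ and duration $\delta$.

**Theorem 4.1 (Critical level).** Fix $\alpha\in(0,1)$ and $\lambda>0$, and assume one of the following.

(i) $A=\sqrt{c_0\,\delta\log(1/\delta)}$ with $c_0>2$.

(ii) $A=\delta^b$ with $0<b<1/2$, and $\psi(1)\ne0$.

Let $N=\lfloor A^{-\lambda}\rfloor$ and $\delta\to0$. If $\lambda<1$, then $\liminf\beta_N(\alpha;h)\ge1-\alpha$. If $\lambda>1$, then $\beta_N(\alpha;h)\to0$.

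*Proof.* Let $\lambda<1$. We have $|h|_1\le A$ and $\|h\|_{\mathbb H}=A/\sqrt\delta\ge1$. For $\theta\ge\tau$, Theorem 3.6 shows that the pulse changes the decision with probability at most $C(NA)^{1+\eta}\delta^{-3\eta/2}$. This tends to zero for small $\eta$. Hence $\liminf\beta_N\ge(1-\tau)(1-\alpha)$, and $\tau$ is arbitrary.

Now let $\lambda>1$. If $\phi\in C_c^\infty(\mathbb R;\mathbb R^d)$ has unit $L^2$ norm, then $\kappa(t)=\ell^{-1/2}\phi(t/\ell)$ satisfies the hypotheses of Proposition 2.2 at scale $\ell$. We take $\rho=\rho_0\delta$, with $\rho_0$ a small constant.

In case (i), take $\ell=\delta$ and $\phi$ close to $\dot\psi\mathbf 1_{[0,1]}$ in $L^2$. Then $m\ge\sqrt{c_1\log(1/\delta)}$ for some $c_1>2$.

In case (ii), take $\ell=A^{2+2\eta}$, which exceeds $\delta$ for small $\eta$. Let $\phi$ equal a positive multiple of $\psi(1)$ on $[0,1]$. Then $m\ge cA^{-\eta}$.

In both cases $N\ge\ell^{-1/2-\eta}$ for small $\eta$, and $m-\sqrt{2\log(1/(\alpha\rho))}\to\infty$. Proposition 2.2 gives $\beta_N\to0$. ∎

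The value $c_0=2$ is the classical detection boundary for a rectangular signal in white noise (Arias-Castro, Donoho and Huo, 2005). Signature tests thus reach this boundary, and the level they need is $\delta^{-1/2+o(1)}$.

### 4.2 Randomly started spikes

Fix a unit vector $\mathbf n\in\mathbb R^d$ and let $h(t)=\varepsilon\sqrt t\,\mathbf n$. For $Y^h=B+h$ and $d=1$, this is the benchmark described in the introduction.

Theorem 3.6 will remove the part of the spike below scale $N^{-2}$. The next lemma treats the remaining part, for arbitrary tests. For integers $0\le j\le L$, define paths $\varphi^j_\theta$ by
$$\dot\varphi_\theta^j(t)=\mathbf n\,(t-\theta)^{-1/2}\,\mathbf 1_{\{e^{-j}\le t-\theta\le1\}}.$$
Then $\|\varphi_\theta^j\|_{\mathbb H}^2=j$. We write $\varphi_\theta=\varphi^L_\theta$.

**Lemma 4.2.** Let $\alpha\in(0,1)$, $b\ge0$ and $0<y<\sqrt{2+b}$. Let $\theta$ be uniform on $[1/4,3/4]$ and independent of $B$. If Borel sets $\mathcal A_L$ satisfy $\mathbb P(B\notin\mathcal A_L)\le\alpha e^{-bL/2}$, then
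$$\mathbb P(B+y\varphi_\theta\in\mathcal A_L)\ge e^{-o(L)}\qquad(L\to\infty).$$

*Proof.* Write $\xi_s^j(x)=\int\dot\varphi_s^j\cdot dx$. The law of $B+y\varphi_\theta$ has density
$$\mathcal L(x)=2\int_{1/4}^{3/4}\exp\big(y\xi_s^L(x)-y^2L/2\big)\,ds$$
with respect to Wiener measure.

Fix $\theta$. Split the range of $s$ into $I_j=\{e^{-j-1}<|s-\theta|\le e^{-j}\}$ for $0\le j<L$, and $I_L=\{|s-\theta|\le e^{-L}\}$. For $s\in I_j$ with $j<L$, scaling gives
$$\langle\varphi_s,\varphi_\theta-\varphi_\theta^j\rangle_{\mathbb H}\le\int_0^{e^{-j}}t^{-1/2}|t+\theta-s|^{-1/2}\,dt\le C.$$
For $j=L$ the left side is zero. Let $\mathcal L_j$ be the contribution of $I_j$ to $\mathcal L(B+y\varphi_\theta)$. Then
$$\mathbb E\big[\mathcal L_j\,e^{-y\xi_\theta^j(B)}\big]=2\int_{I_j}\exp\Big(\frac{y^2j}2+y^2\langle\varphi_s,\varphi_\theta-\varphi_\theta^j\rangle_{\mathbb H}\Big)ds\le Ce^{(y^2/2-1)j}.$$
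Also $\max_j|\xi_\theta^j(B)|\le L^{2/3}$ with probability tending to one. By Markov's inequality, uniformly in $\theta$,
$$\mathbb P\big(\mathcal L(B+y\varphi_\theta)>m_L\big)\to0,\qquad m_L:=\exp\big([y^2/2-1]^+L+L^{3/4}\big).\tag{4.1}$$

If $b>0$, it follows that $\mathbb P(B+y\varphi_\theta\notin\mathcal A_L)\le o(1)+m_Le^{-bL/2}\to0$.

If $b=0$, then $m_L=e^{L^{3/4}}$. The shifted law gives mass at most $1/4$ to $\{\mathcal L<1/4\}$. Together with (4.1), this yields $\mathbb P(\mathcal L(B)\ge1/4)\ge1/(2m_L)$ for large $L$.

The function $\log\mathcal L$ is $y\sqrt L$-Lipschitz along $\mathbb H$. By Gaussian concentration, $\log\mathcal L(B)$ deviates from its median by at least $t$ with probability at most $2e^{-t^2/(2y^2L)}$. So the median is at least $-CL^{7/8}$, and $\mathcal L(B)\ge e^{-2CL^{7/8}}$ with probability tending to one. Therefore
$$\mathbb E[\mathbf 1_{\mathcal A_L}(B)\mathcal L(B)]\ge(1-\alpha-o(1))\,e^{-2CL^{7/8}}.\qquad∎$$

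**Theorem 4.3 (Optimal type-II error).** Under Assumption 2.1, let $h(t)=\varepsilon\sqrt t\,\mathbf n$ with $\varepsilon>0$. For all $\alpha\in(0,1)$ and $a\ge0$,
$$\lim_{N\to\infty}\frac{-\log\beta_N(\alpha N^{-a};h)}{\log N}=\Big(\Big[\frac\varepsilon2-\sqrt{2+a}\Big]^+\Big)^2.$$

*Proof.* Fix a small $\eta>0$.

**Upper bound on $\beta_N$.** Apply Proposition 2.2 at significance level $\alpha N^{-a}$, with
$$\rho=\delta=N^{-2/(1+2\eta)},\qquad\kappa(t)=\frac{\mathbf n\,(t+\delta)^{-1/2}}{\sqrt{\log(1+2/\delta)}}.$$
For $0\le s\le\delta$,
$$\int_s^1(t-s+\delta)^{-1/2}t^{-1/2}\,dt\ge\int_\delta^1\frac{dt}{t+\delta}\ge\log\frac1{2\delta}.$$
So $m\ge(\varepsilon/2-o(1))\sqrt{\log(1/\delta)}$. The proposition gives
$$\liminf_{N\to\infty}\frac{-\log\beta_N}{\log N}\ge\frac1{1+2\eta}\Big(\Big[\frac\varepsilon2-\sqrt{2+a(1+2\eta)}\Big]^+\Big)^2.$$
Now let $\eta\to0$.

**Lower bound on $\beta_N$.** Take any sequence of statistics $F$ of level $N$ with $P_{\mathrm I}\le\alpha N^{-a}$, and write $q(g)=\mathbb P(F(Y^g)\le0)$. Put
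$$L=\lfloor(2+\eta)\log N\rfloor,\qquad b=\frac{2a}{2+\eta},$$
and fix $0<y<\min\{\varepsilon/2,\sqrt{2+b}\}$. We pass from the null hypothesis to the spike in three steps.

*Step 1: a weaker spike at coarse scales.* Since $N^{-a}\le e^{-bL/2}$, Lemma 4.2 applies to the acceptance region, viewed as a set of drivers. So the average $q_N$ of $q(y\varphi_\theta)$ over $[1/4,3/4]$ is $N^{-o(1)}$. Hence $q(y\varphi_\theta)\ge q_N/2$ on a set of $\theta$ of Lebesgue measure at least $q_N/4$. Fix such a $\theta$.

*Step 2: the fine scales.* Write $h_\theta=\frac\varepsilon2\varphi_\theta+g$ with $g=\sum_{j\ge L}g_j$, where $\dot g_j$ is the restriction of $\dot h_\theta$ to $[\theta+e^{-j-1},\theta+e^{-j}]$. Each $g_j$ has $\|g_j\|_{\mathbb H}=\varepsilon/2$.

Add $g_L,g_{L+1},\dots$ to $y\varphi_\theta$ in this order. At each step Theorem 3.6 applies, with $\tau=1/4$ and an exponent $\eta'$ much smaller than $\eta$. The total change in $q$ is at most
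$$CN^{1+\eta'}\sum_{j\ge L}e^{-(1/2-\eta')j}\le CN^{-\eta/4}.$$
The partial sums converge to $g$ in total variation. By continuity of rough differential equations in the driver, the corresponding values of $F$ converge almost surely. Since $(-\infty,0]$ is closed,
$$q(y\varphi_\theta+g)\ge q_N/2-CN^{-\eta/4}=N^{-o(1)}.$$

*Step 3: full strength.* The remaining shift $(\varepsilon/2-y)\varphi_\theta$ has Cameron–Martin norm $(\varepsilon/2-y)\sqrt L$. By (2.2), uniformly over the chosen $\theta$,
$$q(h_\theta)\ge\Phi\big(-(\varepsilon/2-y)\sqrt L-o(\sqrt L)\big)=N^{-(1+\eta/2)(\varepsilon/2-y)^2-o(1)}.$$
Integrating over these $\theta$ costs a factor $N^{-o(1)}$, so $P_{\mathrm{II}}$ obeys the same bound. Finally, let $y$ increase to $\min\{\varepsilon/2,\sqrt{2+b}\}$ and then let $\eta\to0$. ∎

**Remark 4.4.** Let $\varepsilon>\sqrt8$. Equating the exponents of the two errors gives
$$\inf_{F\text{ of level }N}(P_{\mathrm I}+P_{\mathrm{II}})=N^{-(\varepsilon^2-8)^2/(16\varepsilon^2)+o(1)}.$$
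At a fixed significance level, a small type-II error $\beta$ requires level $\beta^{-4/(\varepsilon-\sqrt8)^2+o(1)}$. Signature tests therefore succeed throughout the range $\varepsilon>\sqrt8$, but the exponent of the required level diverges at the threshold. This is consistent with the gradual transition observed by Gasteratos et al. (2025).

## 5 Conclusion

Against localised anomalies, linear signature tests of level $N$ resolve heights $N^{-1+o(1)}$, which corresponds to times $N^{-2+o(1)}$. This fixes the critical level for short pulses and the whole curve of error exponents for the randomly started spike. The answers are the same for every diffusion covered by Assumption 2.1.

The lower bounds use analyticity of the vector fields, and the scaling and independent increments of Brownian motion. We do not treat merely smooth vector fields, fractional drivers, or tests given by arbitrary nonlinear functions of $S_N$.

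## Appendix A. Holomorphic dependence on the dilation

*Proof of Lemma 3.2.* Multiply each $V_i$ by a smooth function of $\operatorname{Im}y$ that equals 1 for $|\operatorname{Im}y|\le\varrho/2$ and vanishes for $|\operatorname{Im}y|\ge3\varrho/4$. By Cauchy's estimates, the new fields are smooth on $\mathbb C^d=\mathbb R^{2d}$ with bounded derivatives of all orders. On each piece of (3.1), solve
$$dy=\sum_{i=0}^dc_i(z)V_i(y)\circ dU^i,$$
where $U$ is the real, undilated piece and the $c_i(z)$ are its dilation factors. As a rough differential equation, this has a global solution, smooth in $(\operatorname{Re}z,\operatorname{Im}z)$ and equal to the Stratonovich solution (Friz and Victoir, 2010, Chapters 10, 11 and 17).

The first and second derivatives in $z$ solve linear equations with bounded coefficients. For the second derivatives, the forcing is at most quadratic in the first. The Burkholder–Davis–Gundy inequality and Gronwall's lemma for the measure $dt+|dh_t|$ bound all moments of their suprema in time, uniformly in $z,u,h$. By Sobolev embedding on the disc $|z|\le\sqrt\tau/2$, the variable $\Lambda_1=\sup_{t,z}|\nabla_zy_t(z)|$ has uniformly bounded moments of every order.

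The solution at $z=0$ is real. Hence $|\operatorname{Im}y_t(z)|<\varrho/4$ for $|z|<\varrho/(4\Lambda_1)$, and the cutoff is inactive there. The joint equation for $y$ and its signature then has coefficients holomorphic in $z$ and in the unknowns. So the $\bar z$-derivative of its solution solves a homogeneous linear equation started at zero, and vanishes.

Take $p=5/2$. The standard growth estimate for rough differential equations bounds the homogeneous $p$-variation of the lift of $\hat y(z)$ by
$$\Lambda_2=C\Big(1+\sum_U\|\mathbf U\|_{p\text{-var}}\Big)^p,$$
where $\mathbf U$ runs over the lifts of the four pieces. This variable also has uniformly bounded moments. By the extension theorem (Lyons, 1998, Theorem 2.2.1), the signature of each initial segment satisfies $|x^I|\le(C\Lambda_2)^{|I|}$ for all words $I$.

Take $\Lambda=C(1+\Lambda_1+\Lambda_2)$ with $C$ large. Finally, the time coordinate of the whole path is $(u-\tau)+(\tau-z^2)+z^2+(2-u)=2$. ∎

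## Appendix B. Comparison of norms for signature statistics

*Proof of Lemma 3.3(a).* On $\mathcal G_T$ we have $Tx^J=\langle0\sqcup\!\sqcup J,x\rangle$ for $|J|<N$. If $J$ ends in exactly $k-1$ zeros, this shuffle equals $k$ times the word $J0$, plus words ending in exactly $k-1$ zeros. By induction on $k$, $F$ agrees on $\mathcal G_T$ with a functional $w$ of level $N$ in which no word ends in $0$. There are at most $(d+2)^N$ words, so it suffices to show that $|w_J|\le N^{CN}\|F\|_{(T)}$.

For Lipschitz $\gamma$,
$$F(\gamma)=\sum_{k\le N}\ \sum_{I\in\{1,\dots,d\}^k}\int_{0<t_1<\dots<t_k<T}P_I(t)\,d\gamma^{i_1}_{t_1}\cdots d\gamma^{i_k}_{t_k},$$
where, with $t_0=0$,
$$P_I(t)=\sum_{a_1,\dots,a_k\ge0}w_{0^{a_1}i_1\cdots0^{a_k}i_k}\prod_{l=1}^k\frac{(t_l-t_{l-1})^{a_l}}{a_l!}.$$
The constant term is the value of $F$ at the zero path. Fix $I$ with $k\ge1$, and cut $[0,T]$ into $k$ equal intervals $\Delta_l$. On $\Delta_l$ take $\dot\gamma=s_l\phi_le_{i_l}$, where $|s_l|\le1$ and $\phi_l$ is any Legendre polynomial of $\Delta_l$, normalised by $\|\phi_l\|_\infty=1$.

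Then $F(\gamma)$ is a polynomial in $s$ of degree at most $N$, bounded by $\|F\|_{(T)}$ on $[-1,1]^k$. Its coefficients are at most $C^N\|F\|_{(T)}$. Indeed, it is a combination of at most $4^N$ products of Legendre polynomials, with weights at most $3^N\|F\|_{(T)}$, and the absolute coefficients of each product sum to at most $3^N$.

The coefficient of $s_1\cdots s_k$ is $\int_{\prod\Delta_l}P_I\prod_l\phi_l$. So the weights in the Legendre expansion of $P_I$ on $\prod\Delta_l$ are at most $N^{CN}\|F\|_{(T)}$. The argument of each Legendre polynomial is an affine form in the gaps $t_l-t_{l-1}$, whose absolute coefficients sum to at most $CN^2$. Expanding in the gaps and using $\prod a_l!\le N^N$ gives the required bound on $w$. ∎

*Proof of Lemma 3.3(b).* Let $\Theta$ be the automorphism of the truncated tensor algebra that fixes $e_1,\dots,e_d$ and sends $e_0$ to $e_0+\frac12\sum_{j=1}^de_j\otimes e_j$. For $|\dot\gamma|\le1$,
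$$\mathbb E\,S_N(\widehat{\gamma+Z})=\Theta S_N(\hat\gamma),\qquad\mathbb E\,S_N(\widehat{\gamma+iZ})=\Theta^{-1}S_N(\hat\gamma).$$
Indeed, by Itô's formula, both sides of each identity are the terminal value of the solution of
$$\dot x=x\otimes\Big(e_0+\dot\gamma\pm\tfrac12\sum_{j=1}^d e_j\otimes e_j\Big),\qquad x_0=1.$$
The first identity, the Cameron–Martin formula and Cauchy–Schwarz give $\|F\circ\Theta\|_{(1)}\le e^{1/2}\|F(Z)\|_{L^2}$. The second identity and part (a) give
$$|F(\gamma)|=\big|\mathbb E\,(F\circ\Theta)(\gamma+iZ)\big|\le N^{CN}\,\mathbb E\Big[\big(1+\|S_N(\widehat{\gamma+iZ})\|\big)^N\Big]\,\|F\circ\Theta\|_{(1)}.$$
The last expectation is at most $N^{CN}$, by the extension theorem and the Gaussian tail of the Brownian rough path norm. ∎
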